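# Estimation of the tail index from arbitrary linear combinations of the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be i.i.d. with tail index $\alpha$, and suppose that only $Y=AX$ is recorded, where $A$ is a known matrix of rank $m$. Nothing else is assumed about $A$. For a Hall-type class with known second-order exponent $\beta$ and $\alpha\notin\{4,6,\dots\}$, we bound the minimax error for $\alpha$ in terms of the leverages $h_i$ of $A$. Up to powers of $\log n$, it lies between $\min(1,K^{-1/2})$ and $K^{-\beta/(\alpha+2\beta)}$, where $K=\sum_i h_i^{\max(1,\alpha/2)}$. Thus for $\alpha\le2$ any $m$ linearly independent combinations give, up to such factors, at least the accuracy of $m$ raw observations. For $\alpha>2$ a matrix of polynomially large rank can make consistent estimation impossible. The rate is determined up to logarithms whenever the largest leverage is $O(m/n)$, and for every matrix if the law is symmetric stable. A test of finite variance within the class follows. The proof rests on the behavior of the characteristic function at the origin. The estimator is not computationally efficient.

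**MSC 2020 subject classifications:** Primary 62G32; secondary 62C20, 60E10.

**Keywords and phrases:** Tail index, characteristic function, aggregated data, leverage, Lewis weights, minimax rate.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with a common law $F$ such that
$$P(|X_1|>x)=x^{-\alpha}L(x),\tag{1}$$
where $L$ is slowly varying. Write $\phi$ for the characteristic function (CF) of $F$. By Pitman [16], $1-\operatorname{Re}\phi$ varies regularly at the origin with index $\min(\alpha,2)$. Welsh [22] and Jia, Taufer and Dickson [11] use this fact to estimate $\alpha$. The latter authors add a nonparametric component to absorb the bias, square the data to get past the value 2, and propose a test of finite variance as a further problem.

What does the CF offer that upper order statistics do not? For a raw sample from a Hall class it cannot improve the rate, since the Hill [10] estimator already attains the bound $n^{-\beta/(\alpha+2\beta)}$ of Hall and Welsh [9]. But the CF factorizes under addition. If we record only
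$$Y=AX=\sum_{i=1}^nX_ia_i\in\mathbb R^m,\qquad\text{then}\qquad Ee^{i\langle t,Y\rangle}=\prod_{i=1}^n\phi(\langle a_i,t\rangle).\tag{2}$$
Regional totals, margins of tables, filtered series and regression residuals all have this form. In (2) the $X_i$ can be neither sorted nor squared. The columns $a_i$ may be repeated or nearly dependent, so that not even the largest $X_i$ can be located. Moreover, the vector $Y$ is observed only once.

This paper treats (2) for every deterministic matrix $A$, under a Hall-type condition on $F$ and for $\alpha\notin\{4,6,\dots\}$. The value 2 turns out to be a threshold of the problem itself. For $\alpha\le 2$, a raw sample of size $m$ is, up to powers of $\log n$, the *least* informative design of rank $m$. For $\alpha>2$, if the leverages are equal, about $n^{1-2/\alpha}$ combinations are needed before consistent estimation is possible.

For raw samples, the minimax theory is due to Hall and Welsh [9] and Drees [7], and the adaptive theory to Carpentier and Kim [5] and Boucheron and Thomas [4]. Resnick and Stărică [17] apply Hill's estimator to autoregressions and to their residuals, where large innovations remain individually visible. In compressed sensing, Amini et al [1] and Gribonval et al [8] connect heavy tails with compressibility, and Lopes [15] estimates sparsity from the empirical CF of specially designed random projections. The threshold $n^{1-2/p}$ is known for sketching the $\ell_p$ norm of a deterministic vector; see Andoni et al [2]. We know of no earlier minimax result for the tail index under a general matrix.

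Several tools are borrowed: the change of coordinates of Lewis [14], a metric in the style of Zolotarev [24], minimum distance selection as in Yatracos [23], Richardson extrapolation, and moment matching as in Lepski et al [13]. The main new step is Proposition 3.1.

Section 2 defines the estimator and states the theorems. Section 3 explains how the bias is removed. Section 4 compares designs, Section 5 gives applications and Section 6 concludes. All proofs are in Section 7.

## 2. A minimum distance estimator

### 2.1. Estimation strategy

Fix $\beta>0$, $D\ge1$ and a compact set $I\subset(0,\infty)\setminus\{4,6,8,\dots\}$. Put $\bar\alpha=\max I$ and $\ell=\log n$, with $n\ge5$.

For $\alpha\in I$ and $C_\pm\ge0$ with $1/D\le C_++C_-\le D$, let $\pi$ be the measure with $\pi(x,\infty)=C_+x^{-\alpha}$ and $\pi(-\infty,-x)=C_-x^{-\alpha}$ for $x>0$. The class $\mathcal F$ consists of the laws $F$ for which, with some such $\pi$, the difference $\rho=F-\pi$ satisfies
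$$|\rho(x,\infty)|+|\rho(-\infty,-x)|\le Dx^{-\alpha-\beta},\qquad x\ge1.\tag{A1}$$
If $\min I+\beta\le1$, we require (A1) for the total variation measure $|\rho|$, as is the case under the density condition of [9]. The law $F$ need not be symmetric, centered or continuous.

Let $A$ be $m\times n$ of rank $m$. Its *leverages* $h_1,\dots,h_n$ are the diagonal entries of $A^T(AA^T)^{-1}A$. They lie in $[0,1]$ and sum to $m$. With $h_*=\max_ih_i$ and $q=\max(1,\alpha/2)$, define
$$K_\alpha=\sum_ih_i^{q},\qquad N_\alpha=\sum_i(h_i/h_*)^{q},\qquad r_\alpha=K_\alpha^{-1/2}+N_\alpha^{-\beta/(\alpha+2\beta)}.\tag{3}$$
Then $\max(1,K_\alpha)\le N_\alpha\le n$, and $r_\alpha$ is nondecreasing in $\alpha$.

**Coordinates.** Take a trial index $\alpha\in I$, and call it *critical* if $|\alpha-2|<\ell^{-4}$. Put $p=2$ if $\alpha$ is critical and $p=\min(\alpha,2)$ otherwise. Lemma 7.1 provides an invertible matrix $B$, weights $w_i$ and unit vectors $\theta_i$ such that
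$$Ba_i=w_i^{1/p}\theta_i,\qquad\sum_iw_i\theta_i\theta_i^T=I_m,\qquad 0\le w_i\le h_*.\tag{4}$$
With $C_0=(\bar\alpha+1)(\bar\alpha+8)$, set
$$k=k_\alpha=\min\{K_\alpha\ell^{-C_0},\;N_\alpha^{2\beta/(\alpha+2\beta)}\}.\tag{5}$$
Let $c_i=w_i^{1/p}/\lambda$, where $\lambda$ is determined by $\sum_ic_i^\alpha=k$. The rescaled observation is
$$Z=BY/\lambda=\sum_ic_iX_i\theta_i.$$

**Statistics.** Let $G\sim N(0,I_m)$. The class $\mathcal T_\alpha$ consists of the functions $T(y)=ET_0(y+G)$, where $T_0$ is bounded and measurable and
$$|T_0(y+x\theta_i)-T_0(y)|\le1\quad\text{for all }y\in\mathbb R^m,\ x\in\mathbb R,\ i\le n.\tag{6}$$
If $\alpha$ is not critical, $T_0$ must also be $\sqrt k$-Lipschitz.

For any CF $\phi$, put $Z_\phi=\sum_ic_i\xi_i\theta_i$, with the $\xi_i$ independent with CF $\phi$. Define
$$d_\alpha(\phi,\phi')=\sup_{T\in\mathcal T_\alpha}|ET(Z_\phi)-ET(Z_{\phi'})|.$$

ALGORITHM 1

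1. Take the finite set $\mathcal N\subset\mathcal F$ of Lemma 7.6.
2. For each pair of laws in $\mathcal N$ with different indices, let $a$ be the smaller index. If $k_a\ge1$, use the coordinates of $a$ and choose $T\in\mathcal T_a$ attaining at least half of the $d_a$-distance of the pair.
3. Accept $F_1\in\mathcal N$ if $|T(Z)-E_{F_1}T(Z)|\le C_*\ell^2\sqrt{k_a}$ for every such pair containing $F_1$. Here $C_*$ is a large constant depending on $I,\beta,D$.
4. Let $\hat\alpha$ be the smallest index of an accepted law, or $\bar\alpha$ if none is accepted.

### 2.2. Properties of $\hat\alpha$

**Theorem 2.1.** *There is $C=C(I,\beta,D)$ such that, for every $A$ and every $F\in\mathcal F$ with index $\alpha$, with probability at least $1-1/n$,*
$$|\hat\alpha-\alpha|\le C\ell^C\,r_{\min(\alpha,\hat\alpha)}\le C\ell^C\left\{K_\alpha^{-1/2}+N_\alpha^{-\beta/(\alpha+2\beta)}\right\}.$$

The lower bound also holds for every matrix.

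**Theorem 2.2.** *Let $\alpha\in I$. There are $D_0,\epsilon_0>0$, independent of $n$ and $A$, with the following property. Suppose that $D\ge D_0$, $\alpha+\epsilon\in I$ and*
$$0<\epsilon\le\epsilon_0\max\left\{\frac1{1+\ell\sqrt{K_\alpha}},\;n^{-\beta/(\alpha+2\beta)}\right\}.$$
*Then there are $F_0,F_1\in\mathcal F$, with indices $\alpha$ and $\alpha+\epsilon$, under which the laws of $Y$ are within total variation distance $1/2$. Hence, under one of them, any estimator errs by at least $\epsilon/2$ with probability at least $1/4$. The same $D_0,\epsilon_0$ serve for all $\alpha\in I\cap(0,2]$.*

For symmetric stable laws the bias term disappears, and the bounds match for all $A$.

**Theorem 2.3.** *Let $I\subset(0,2)$ be a compact interval and let $\phi(t)=\exp(-\tau|t|^\alpha)$, with $\alpha\in I$ and $\tau\in[1/D,D]$ unknown. For every $A$ there is an estimator whose error is at most $C\ell^Cm^{-1/2}$ with probability at least $1-1/n$. Conversely, if $\tau=1$ and two indices in $I$ differ by at most $\epsilon_0\ell^{-1}m^{-1/2}$, the laws of $Y$ are within total variation distance $1/2$. The constants depend only on $I$ and $D$.*

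## 3. Bias reduction and choice of $k$

The statistics in $\mathcal T_\alpha$ fluctuate by about $\sqrt k$. The difficulty is to show that one of them responds to a small change in $\alpha$, whatever the scale and the body of $F$, and whatever the angles between the $\theta_i$.

**Proposition 3.1.** *Let $F,F'\in\mathcal F$ have CFs $\phi,\phi'$ and indices $\alpha<\alpha'$. If $k=k_\alpha\ge1$, then*
$$\alpha'-\alpha\le C\ell^{\bar\alpha+6}\,\frac{d_\alpha(\phi,\phi')+\sqrt k}{k}.$$

The proof has three parts.

First, $d_\alpha$ does not increase under convolution or shrinking. We may therefore form integer combinations of dilates of $\log|\phi|^2-\log|\phi'|^2$ at a bounded cost. One such combination cancels the expansion at the origin up to order $\alpha+\beta$, except for a term $\delta|t|^\alpha$ with $\delta\asymp\alpha'-\alpha$. This plays the role of the nonparametric component in [11].

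Second, away from $\alpha=2$, the surviving term amounts to adding about $\delta k$ large independent jumps. Repeating the comparison somewhat more than $1/\delta$ times adds many more than $k$ jumps.

Third, so large an excess is detected by counting the columns needed to approximate $Z$. The count need only be right up to logarithmic factors, and this accuracy is available for every matrix.

The uncancelled remainder is $\sum_ic_i^{\alpha+\beta}$. The second entry in (5) keeps it of order at most $\sqrt k$. The first entry keeps the sum of the small terms below the level of a jump.

## 4. Comparisons between designs

Let $\alpha$ be an interior point of $I$ and let $D\ge D_0$. Let $R_\alpha(A)$ be the infimum of those $\epsilon$ for which some estimator has error below $\epsilon$, with probability above $3/4$, under every $F\in\mathcal F$ whose index is within $1/\ell$ of $\alpha$. Write $\preccurlyeq$ and $\approx$ for inequality and equality up to a factor $C\ell^C$.

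**Corollary 4.1.** *(i) For every $A$,*
$$\min(1,K_\alpha^{-1/2})\preccurlyeq R_\alpha(A)\preccurlyeq K_\alpha^{-\beta/(\alpha+2\beta)}.$$
*In particular, $R_\alpha(A)\preccurlyeq m^{-\beta/(\alpha+2\beta)}$ if $\alpha\le2$.*

*(ii) If $h_*\le\Lambda m/n$ for a fixed $\Lambda$, then*
$$R_\alpha(A)\approx\begin{cases}m^{-1/2}+n^{-\beta/(\alpha+2\beta)},&\alpha\le2,\\[2pt] \min\{1,\;(n^{1-2/\alpha}/m)^{\alpha/4}+n^{-\beta/(\alpha+2\beta)}\},&\alpha>2.\end{cases}$$

By (i), a sequence of matrices allows a rate polynomial in $n$ exactly when $K_\alpha$ grows polynomially. For $\alpha\le2$ the upper bound is the Hall–Welsh rate for $m$ raw observations.

Call the designs in (ii) *balanced*. Their rate depends on $A$ only through $m$ and $n$. Up to logarithms, the thresholds are as follows.

| Balanced design | $\alpha\le2$ | $\alpha>2$ |
|---|---|---|
| Order of $K_\alpha$ | $m$ | $m^{\alpha/2}n^{1-\alpha/2}$ |
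| Rank needed for consistency | $1$ | $n^{1-2/\alpha}$ |
| Rank needed for the full-sample rate | $n^{2\beta/(\alpha+2\beta)}$ | $n^{1-2/(\alpha+2\beta)}$ |

Indeed, if $\alpha>2$ and $m\le n^{1-2/\alpha}\ell^{-4/\alpha}$, Theorem 2.2 applies with a fixed $\epsilon$, so that no estimator is uniformly consistent.

## 5. Examples of application

### 5.1. A test of finite variance

A law in $\mathcal F$ has finite variance exactly when $\alpha>2$. With $C$ from Theorem 2.1, put
$$\epsilon_n=C\ell^Cr_2\le2C\ell^Cm^{-\beta/(2+2\beta)}.$$

**Corollary 5.1.** *For every $A$, the test that rejects when $\hat\alpha<2-\epsilon_n$ has level at most $1/n$ on $\{F\in\mathcal F:\alpha\ge2\}$ and power at least $1-1/n$ on $\{F\in\mathcal F:\alpha<2-2\epsilon_n\}$. If $A$ is balanced, $2$ is interior to $I$ and $D\ge D_0$, this separation is optimal up to powers of $\log n$.*

### 5.2. Totals, margins and residuals

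Suppose that i.i.d. settlements are reported only as totals over $m$ disjoint regions, the $j$th containing $n_j$ of them. Then $h_i=1/n_j$ in region $j$, and $K_\alpha=\sum_jn_j^{1-q}$. Under Zipf's law, $\alpha=1$, every region contributes one unit to $K_\alpha$, however large it is.

Suppose next that only the row and column totals of a $g\times g$ table of i.i.d. flows are published. By symmetry all leverages equal $(2g-1)/g^2$, so $K_\alpha\asymp g^{2-q}$. Within $\mathcal F$, the index can be estimated at a polynomial rate if $\alpha<4$, and not consistently if $\alpha>4$.

Finally, let $X$ be the error vector of a linear regression with any fixed design of rank $d<n$, for example one with many fixed effects. The residuals are equivalent to $AX$ with $m=n-d$. For $\alpha\le2$, Theorem 2.1 gives the rate $(n-d)^{-\beta/(\alpha+2\beta)}$, up to powers of $\log n$, with no condition on the regressors or their coefficients.

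## 6. Conclusions

The slope of the CF at the origin, $\min(\alpha,2)$, survives every known linear transformation of polynomially large rank. Whether an index above 2 survives is decided by the sum of powers of the leverages in (3).

Four limitations remain. The indices $4,6,\dots$ are excluded, because cancelling the polynomial terms of the CF there also cancels the tail. The class parameters are taken as known. For unbalanced designs the bias terms in Theorems 2.1 and 2.2 need not match. Finally, Algorithm 1 is not a practical procedure, and its logarithmic factors have not been optimized.

## 7. Proofs

Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $I,\beta,D$. In the upper bounds we may take $n$ larger than such a constant, since $I$ is bounded and $k\le K_\alpha\le n$. Four known results are used.

**(T1)** [3, Theorem 2] Let $f$ be a function of independent variables, and let $f_i$ be its value when the $i$th variable is replaced by an independent copy. For $\omega\ge2$,
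$$\|f-Ef\|_{L^\omega}\lesssim\sqrt\omega\,\Big\|\sum_i(f-f_i)^2\Big\|_{L^{\omega/2}}^{1/2}.$$

**(T2)** [21] If $S$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most 1, and $\|ES\|\le1$, then $P(\|S\|\ge x)\le me^{2-x}$.

**(T3)** [18, Theorem 2] Among $j$ unit vectors with $\|\sum\theta_i\theta_i^T\|\le\Lambda$, there are at least $\lfloor j/(4\Lambda)\rfloor$ that form a matrix with least singular value at least $1/2$.

**(T4)** A vector of $j$ independent random signs lies within $\sqrt j/4$ of a fixed affine subspace of dimension at most $j/2$ with probability at most $Ce^{-j/C}$. As in [20], this follows from Talagrand's inequality [19], because the distance is convex and 1-Lipschitz with mean square at least $j/2$.

**Lemma 7.1.** *For $0<p\le2$ there are $B,w_i,\theta_i$ satisfying (4). If $p=2$, then $w_i=h_i$.*

*Proof.* We use the iteration of Cohen and Peng [6]. Zero columns get $w_i=0$ and any $\theta_i$. For the others put
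$$\Phi(w)_i=(a_i^TS_w^{-1}a_i)^{p/2},\qquad S_w=\sum_jw_j^{1-2/p}a_ja_j^T.$$
The map $\Phi$ preserves order and is homogeneous of degree $1-p/2<1$. It is therefore a contraction for the metric $\max_i|\log(w_i/w_i')|$. At the constant vector $h_*$ its $i$th coordinate is $h_*^{1-p/2}h_i^{p/2}\le h_*$. Hence the fixed point $w$ is bounded by $h_*$. Take $B=S_w^{-1/2}$. □

From now on, $k\ge1$ whenever the coordinates of an index $\alpha$ are used.

**Lemma 7.2.** *(a) We have*
$$\sum_ic_i^p\theta_i\theta_i^T=\lambda^{-p}I_m,\qquad\lambda^{-p}\le\ell^{-\bar\alpha-7},\qquad\sum_ic_i^{\alpha+\beta}\lesssim\sqrt k.$$
*If $\alpha$ is critical, then $\sum_ic_i^2=m\lambda^{-2}\asymp k$.*

*(b) If $P(|\xi|>x)\lesssim x^{-\alpha}$, then $\sum_iP(c_i|\xi|>1)\lesssim k$ and $E\min(1,c_i^2\xi^2)\lesssim\ell c_i^p+n^{-2}$.*

*Proof.* We have $\sum_iw_i^{\alpha/p}\asymp K_\alpha$ and $h_*^{\alpha/p}\asymp h_*^q$. These are equalities if $\alpha$ is not critical. If $\alpha$ is critical, then $x^{\alpha-2}\asymp1$ for $n^{-C}\le x\le n^C$, and leverages below $n^{-4}$ contribute negligibly. So both sums are of order $m$.

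Thus $\lambda^\alpha\asymp K_\alpha/k$, which lies between $\ell^{C_0}$ and $n$. Since $p/\alpha\ge1/(1+\bar\alpha)$, the claims about $\lambda$ follow. Also $c_i^\alpha\lesssim k/N_\alpha$, so by (5)
$$\sum_ic_i^{\alpha+\beta}\lesssim k(k/N_\alpha)^{\beta/\alpha}\le\sqrt k.$$

The first claim in (b) is immediate. Integrating the tail gives
$$E\min(1,c^2\xi^2)\lesssim c^{\min(\alpha,2)}\log(e/c)\lesssim\ell c^p+n^{-2},\qquad0<c\le1.\tag{7}$$
For the last step, consider $c\ge n^{-C}$ and $c<n^{-C}$ separately. □

For $a>0$, let $\|f\|_{(a)}$ be the $L^1$ norm of the function whose Fourier transform is $f(t)e^{-at^2/2}$. Write $d=d_\alpha$.

**Lemma 7.3.** *For CFs $\phi,\phi',v$ and $|\sigma|\le1$,*
$$d(\phi v,\phi'v)\le d(\phi,\phi'),\qquad d(\phi(\sigma\cdot),\phi'(\sigma\cdot))\le d(\phi,\phi'),$$
$$d(\phi,\phi')\le\sum_i\|\phi(c_i\cdot)-\phi'(c_i\cdot)\|_{(1)}.$$
*Consequently, for CFs $v_\pm$ and any positive integer $R$,*
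$$d(\phi v_-^R,\phi v_+^R)\le R\,d(\phi v_-,\phi v_+).\tag{8}$$

*Proof.* The class $\mathcal T_\alpha$ is invariant under translation, which gives the first bound. The function $T(\sigma y)$ is the Gaussian smoothing of $y\mapsto ET_0(\sigma y+\sqrt{1-\sigma^2}\,G)$. It therefore belongs to $\mathcal T_\alpha$, which gives the second bound.

For the third, replace the $\xi_i$ one at a time. At step $i$, condition on the other variables and on the part of $G$ orthogonal to $\theta_i$. By (6), what remains is a function of $c_i\xi_i+\langle\theta_i,G\rangle$ with oscillation at most 1.

For (8), replace the factors $v_-$ one at a time and use the first bound. □

**Lemma 7.4.** *If $P(|X_1|>x)\lesssim x^{-\alpha}$, $T\in\mathcal T_\alpha$ and $\omega\ge\ell$, then $\|T(Z)-ET(Z)\|_{L^\omega}\lesssim\omega\sqrt k$.*

*Proof.* Let $X'$ be an independent copy of $X$. Put $x_i=c_i(X_i'-X_i)$ and $\Delta_i=T(Z+x_i\theta_i)-T(Z)$. By (T1), it suffices to show that $\|\sum_i\Delta_i^2\|_{L^{\omega/2}}\lesssim k\omega$.

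By (6) and Gaussian smoothing, $|\Delta_i|\le\min(1,|x_i|)$. A sum of independent $[0,1]$-valued variables with total mean $\mu$ has $L^\omega$ norm $\lesssim\mu+\omega$. If $\alpha$ is critical, Lemma 7.2 gives $E\sum_i\min(1,x_i^2)\lesssim\ell k$, and we are done.

Otherwise, the terms with $|x_i|>1$ contribute $\lesssim k+\omega$ in the same way. For the remaining terms fix $X,X'$ and write
$$\Delta_i=E_G[\{T_0(Z+G)-T(Z)\}e_i],\qquad e_i=e^{x_i\langle\theta_i,G\rangle-x_i^2/2}-1.$$
The Gram matrix of the $e_i$ has entries $e^{H_{ij}}-1$, where $H_{ij}=x_ix_j\langle\theta_i,\theta_j\rangle$. The matrix $H$ is positive semidefinite with diagonal at most 1. By Schur's inequality, its entrywise powers have norm at most $\|H\|$. So the Gram matrix has norm at most $2\|H\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}_GT_0(Z+G)\le k$. Hence
$$\sum_{|x_i|\le1}\Delta_i^2\le2k\,\Big\|\sum_{|x_i|\le1}x_i^2\theta_i\theta_i^T\Big\|.$$
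By Lemma 7.2, the mean of the last matrix has norm at most 1. By (T2), its norm is $\lesssim\omega$ in $L^{\omega/2}$. □

We turn to the CF at the origin. For functions $f$ of $t$ depending on a scale $c\in(0,1]$, write $f=\mathcal O(\eta)$ if $\|f\|_{(a)}\le C_a\eta$ for every $a>0$, uniformly in $c$ and in the laws involved. The following rules hold.

- $\mathcal O(\eta)\mathcal O(\eta')=\mathcal O(\eta\eta')$, because $\|fg\|_{(2a)}\le\|f\|_{(a)}\|g\|_{(a)}$.
- Every CF is $\mathcal O(1)$, and $\|f(\sigma\cdot)\|_{(a)}\le\|f\|_{(a)}$ for $0<|\sigma|\le1$.
- Let $\mathcal L$ be a finite signed measure plus a compactly supported distribution, with $|\mathcal L(g)|\le\eta\|g\|_{C^M}$ for a fixed $M$. Then $\mathcal L(e^{it\cdot})=\mathcal O(\eta)$, because Gaussian smoothing maps $L^\infty$ boundedly into $C^M$.

Put $\gamma_0=\min(1,\min I)/2$. Since $E\min(1,c|X_1|)\lesssim c^{\gamma_0}$, the last rule gives
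$$\phi(ct)=1+\mathcal O(c^{\gamma_0}).\tag{9}$$
Let $M=\lfloor\bar\alpha+\beta\rfloor+2$. Let $\chi$ be smooth, even, compactly supported and equal to 1 on $[-1,1]$. Define
$$\tilde g(x)=g(x)-g(0)-\chi(x)\sum_{1\le l<M}\frac{g^{(l)}(0)x^l}{l!},\qquad\mu_l(c)=\frac{E[\chi(cX_1)(cX_1)^l]}{l!}.$$

**Lemma 7.5.** *For $F\in\mathcal F$ we have $\phi(ct)=1+P(t)+\mathcal O(c^{\alpha+\beta})$, where, with $g_t(x)=e^{itx}$,*
$$P(t)=\sum_{1\le l<M}\mu_l(c)(it)^l+c^\alpha\int\tilde g_t\,d\pi.$$

*Proof.* The remainder is $\mathcal L(g_t)$, where $\mathcal L(g)=\int\tilde g(cx)\rho(dx)$. With a larger constant, (A1) holds for all $x>0$. If $\|g\|_{C^M}\le1$, then $|\tilde g(x)|\lesssim\min(1,|x|^M)$ and $|\tilde g'(x)|\lesssim\min(1,|x|^{M-1})$.

When $\min I+\beta>1$, integration by parts gives
$$|\mathcal L(g)|\lesssim c^{\alpha+\beta}\int_0^\infty\min(1,x^{M-1})x^{-\alpha-\beta}dx\lesssim c^{\alpha+\beta}.$$
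Otherwise $|\mathcal L(g)|\lesssim\int\min(1,|cx|^M)|\rho|(dx)\lesssim c^{\alpha+\beta}$. □

**Lemma 7.6.** *There is $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\lesssim\ell^2$ and the following property. For each $F\in\mathcal F$ with index $\alpha$, some $F_0\in\mathcal N$ has index $\alpha_0\in[\alpha-1/n,\alpha]$ and*
$$\|\phi(c\cdot)-\phi_0(c\cdot)\|_{(1)}\lesssim c^{\alpha_0+\beta}+1/n,\qquad0<c\le1.$$

*Proof.* Attach to $F$ the numbers $\alpha$, $C_\pm$ and $\mu_l(c)$, for $1\le l<M$ and $c=2^{-j}\in[n^{-1/\gamma_0},1]$. These are $O(\ell)$ bounded parameters. The class $\mathcal F$ is tight, and (A1) passes to weak limits and determines $\pi$. Thus $\mathcal F$ is weakly compact and the parameters are continuous on it.

Cover their range by closed cubes of side $1/n$. From each cube that meets the range choose a law of least index. For dyadic $c\ge n^{-1/\gamma_0}$ the bound follows from Lemma 7.5, since $c^\alpha\int\tilde g\,d\pi$ has derivatives $\lesssim\|g\|_{C^M}$ in $(\alpha,C_\pm)$. For other $c\ge n^{-1/\gamma_0}$, pass to the next larger dyadic value by the dilation rule. For smaller $c$, use (9). □

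### Proof of Proposition 3.1

Put $\eta=c^{\gamma_0}$, $\kappa=c^{\alpha+\beta}$ and $\Delta=d(\phi,\phi')+\sqrt k$.

*Step 1: isolating one power.* Fix an integer $J\ge(\bar\alpha+\beta)/\gamma_0$, and let
$$\operatorname{Lg}f=\sum_{j=1}^J(-1)^{j-1}(f-1)^j/j.$$
The formal identities for $\log$ and $\exp$ hold for their Taylor polynomials of degree $J$, up to monomials of higher degree. Since $\eta^J\le\kappa$, for $f,f'=1+\mathcal O(\eta)$ we obtain:

- $\operatorname{Lg}(ff')=\operatorname{Lg}f+\operatorname{Lg}f'+\mathcal O(\kappa)$;
- for $\kappa'\ge\kappa$, $f-f'=\mathcal O(\kappa')$ if and only if $\operatorname{Lg}f-\operatorname{Lg}f'=\mathcal O(\kappa')$.

Also $\operatorname{Lg}e^\psi=\psi+\mathcal O(\kappa)$ if $e^\psi$ is an infinitely divisible CF and $\psi=\mathcal O(\eta)$. Indeed, the Taylor remainder of $e^\psi$ is a constant times $\psi^{J+1}$ times a mixture of the CFs $e^{x\psi}$, $0\le x\le1$.

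Let $s(\alpha)=\pi/\{2\Gamma(\alpha)\sin(\pi\alpha/2)\}$ be Pitman's constant. Put $\Psi_\alpha(t)=s(\alpha)|t|^\alpha$ for $\alpha\ne2$, and $\Psi_2(t)=-t^2\log|t|$. For non-integer $\alpha$,
$$\int_0^\infty\Big(e^{itx}-\sum_{0\le l<\alpha}\frac{(itx)^l}{l!}\Big)\frac{\alpha\,dx}{x^{1+\alpha}}=-\Gamma(1-\alpha)(-it)^\alpha.$$
This formula and its limits at integers show that $P=P_0+c^\alpha P_1$ in Lemma 7.5. Here $P_0$ is a real polynomial in $it$ of degree below $M$, without constant term. For $t>0$, the function $P_1$ is a combination of $t^\alpha$ and $t^\alpha\log t$, and $\operatorname{Re}P_1=-(C_++C_-)\Psi_\alpha$.

By (9) and Lemma 7.5, $P=\mathcal O(\eta)$. So $u=|\phi|^2$ satisfies
$$\operatorname{Lg}u(ct)=-2(C_++C_-)c^\alpha\Psi_\alpha(t)+Q(t)+\mathcal O(\kappa).\tag{10}$$
The function $Q$ is a linear combination of $t^2,t^4,\dots,t^{2JM}$ and of the functions $|t|^{j\alpha+l}\log^b|t|$ with
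$$1\le j\le2J,\quad0\le l\le2JM,\quad(j,l)\ne(1,0),\quad0\le b\le2J.\tag{11}$$
Its coefficients need not be bounded, since $Q$ will be cancelled exactly. The same expansion holds for $u'=|\phi'|^2$, with $\alpha'$ in place of $\alpha$ and with remainder still $\mathcal O(\kappa)$.

Define $(\mathcal D_\gamma f)(t)=f(t)-2f(2^{-1/\gamma}t)$. These operators commute, and $\mathcal D_\gamma^{b+1}$ annihilates $|t|^\gamma\log^b|t|$. Let $\mathcal D$ be the product of:

- $\mathcal D_{\alpha'}$;
- $\mathcal D_2,\mathcal D_4,\dots,\mathcal D_{2JM}$;
- $\mathcal D_{j\alpha+l}^{2J+1}$ and $\mathcal D_{j\alpha'+l}^{2J+1}$, for all $(j,l)$ in (11).

Then $\mathcal D$ annihilates both functions $Q$. It also annihilates $\Psi_{\alpha'}$; when $\alpha'=2$ it contains the required factor $\mathcal D_2^2$.

On the other hand, $\mathcal D_2\Psi_\alpha=s(\alpha)(1-2^{1-\alpha/2})|t|^\alpha$. The coefficient is understood as a limit at $\alpha=2$, and has modulus $\asymp1$ on $I$. The factor $\mathcal D_{\alpha'}$ multiplies $|t|^\alpha$ by a number of modulus $\asymp\alpha'-\alpha$. Every other factor multiplies it by a number of modulus $\asymp1$, since its exponent is bounded away from $\alpha$. This is where $4,6,\dots$ must be excluded.

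The coefficients of $\mathcal D$ are integers. So $\mathcal Df=\sum_{\sigma\in S_+}f(\sigma\cdot)-\sum_{\sigma\in S_-}f(\sigma\cdot)$, for multisets $S_\pm\subset(0,1]$ of bounded size. Define
$$\phi_\pm(t)=\prod_{\sigma\in S_\pm}u(\sigma t)\prod_{\sigma\in S_\mp}u'(\sigma t).$$
These are CFs of symmetric laws with tails $\lesssim x^{-\alpha}$. By Lemma 7.3 and (10),
$$d(\phi_+,\phi_-)\lesssim d(\phi,\phi'),\qquad\operatorname{Lg}\phi_+(ct)-\operatorname{Lg}\phi_-(ct)=\pm\delta|ct|^\alpha+\mathcal O(\kappa),\tag{12}$$
where $\delta\asymp\alpha'-\alpha$. We may choose the sign by interchanging $\phi_+$ and $\phi_-$.

*Step 2: amplification when $\alpha$ is not critical.* Here $1\lesssim|s(\alpha)|\lesssim\ell^4$. Put $\delta_1=\delta/|s(\alpha)|$, and choose the sign so that the main term in (12) is $-\delta_1s(\alpha)|ct|^\alpha$.

Let $\nu_1$ have density $\frac\alpha2|x|^{-1-\alpha}$ on $|x|\ge1$. Then
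$$\int(\cos tx-1)\,d\nu_1=-s(\alpha)|t|^\alpha-\sum_{l\ge1}\frac{(-1)^lt^{2l}}{(2l)!}\,\frac\alpha{2l-\alpha}.$$
For $\alpha<2$ this follows by subtracting the integral over $|x|<1$ from the integral over $\mathbb R$. For other $\alpha$ it follows by analytic continuation.

Solving a Vandermonde system gives a symmetric signed measure $\nu_0$ on $\{\pm j/M:1\le j\le M\}$ with
$$\int x^{2l}d\nu_0=\frac{\alpha}{2l-\alpha}\quad(1\le l\le M),\qquad\|\nu_0\|\lesssim|s(\alpha)|.$$
Since $\|t^{2l}\|_{(a)}\le a^{-l}\sqrt{(2l)!}$, the terms with $l>M$ can be summed, and
$$\delta_1\int(\cos ctx-1)\,d(\nu_1+\nu_0)=-\delta_1s(\alpha)|ct|^\alpha+\mathcal O(\kappa).$$

Let $v_+$ and $v_-$ be the compound Poisson CFs with jump measures $\delta_1(\nu_1+\nu_0^+)$ and $\delta_1\nu_0^-$. By (12) and the rules for $\operatorname{Lg}$,
$$(\phi_+v_-)(ct)-(\phi_-v_+)(ct)=\mathcal O(\kappa).$$
Lemmas 7.2 and 7.3 now give
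$$d(\phi_-v_-,\phi_-v_+)\le d(\phi_-,\phi_+)+d(\phi_+v_-,\phi_-v_+)\lesssim\Delta.$$

Let $L=C_2\ell^{\alpha+2}$, with $C_2$ chosen below, and let $R=\lceil L/\delta_1\rceil$. Then $L\le R\delta_1\le2L$, and by (8)
$$d(\phi_-v_-^R,\phi_-v_+^R)\lesssim L\Delta/\delta_1.\tag{13}$$
It remains to show that the left side is at least $k$, for then $\delta\lesssim\ell^4L\Delta/k$.

*Step 3: detecting the added jumps.* For $S\subset\{1,\dots,n\}$, let $V_S$ be the span of $\{\theta_i:i\in S\}$. Let $\mathcal C=\{y:\max_i|\langle\theta_i,y\rangle|\le2\ell\}$. For a constant $C_1\ge3$ define
$$T_0(y)=\min\Big\{C_1k,\ \min_S\big(|S|+\sqrt k\,\operatorname{dist}(y,\mathcal C+V_S)\big)\Big\}.$$
This function is $\sqrt k$-Lipschitz. It satisfies (6), because $i$ can be added to $S$.

First let $y=Z_{\phi_-}+Z_{v_-^R}+G$, with independent summands. Let $S$ index the terms of $Z_{\phi_-}$ with $c_i|\xi_i|>1$, so that $E|S|\lesssim k$. Let $y'$ be $y$ with these terms removed.

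For a unit vector $\theta$, the variable $\langle\theta,y'-G\rangle$ is a sum of independent symmetric terms. Each is bounded by 1 or is compound Poisson with jumps bounded by 1. By Lemma 7.2 the total variance is
$$\lesssim(\ell+L\ell^4)\lambda^{-p}+1/n=o(1).$$
Hence $Ee^{\langle\theta,y'\rangle}\le e^2$, and $P(y'\notin\mathcal C)\le2e^2/n$. When $y'\in\mathcal C$ we have $T_0(y)\le|S|$. We can therefore fix $C_1$, independently of $C_2$, so that $ET_0(y)\le C_1k/3$ for large $n$.

Now let $y=Z_{\phi_-}+Z_{v_+^R}+G$. Each coordinate $i$ of the second summand contains a Poisson family of jumps with intensity $R\delta_1\nu_1$. Call $i$ *active* if one of these jumps $x$ has $c_i|x|\ge40\ell$. These events are independent, with probabilities $\asymp L(c_i/\ell)^\alpha$.

The expected number of active indices is thus $\asymp C_2\ell^2k$. Also $\|E\sum_{\rm active}\theta_i\theta_i^T\|\le2L\lambda^{-p}\le1$, because $c_i^\alpha\le c_i^p$. By Chebyshev's inequality and (T2), with probability $1-o(1)$ there are $\gtrsim C_2\ell^2k$ active indices and $\|\sum_{\rm active}\theta_i\theta_i^T\|\le2\ell$. By (T3), a set $S_0$ of $j\gtrsim C_2\ell k$ active indices then has a matrix $\Theta=(\theta_i)_{i\in S_0}$ with least singular value at least $1/2$.

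The set $S_0$ is chosen from the magnitudes of the jumps only. Condition on everything except the sign of the largest jump of each $i\in S_0$. Then
$$y=y_0+\sum_{i\in S_0}\varepsilon_iz_i\theta_i,\qquad z_i\ge40\ell,$$
with independent random signs $\varepsilon_i$.

Suppose that $T_0(y)<C_1k$. Then $y=y_1+y_2+y_3$, where $y_1\in V_S$ for some $|S|<C_1k$, $y_2\in\mathcal C$, and $|y_3|\le C_1\sqrt k\le\sqrt j$. For $\Theta^+=(\Theta^T\Theta)^{-1}\Theta^T$ we have
$$|\Theta^+y_2|\le8\ell\sqrt j,\qquad|\Theta^+y_3|\le2\sqrt j.$$
So $(\varepsilon_i)$ lies within $\sqrt j/4$ of the affine space $\operatorname{diag}(z_i^{-1})\Theta^+(V_S-y_0)$, whose dimension is below $C_1k\le j/2$.

There are at most $e^{2C_1k\ell}$ sets $S$. By (T4), the conditional probability that $T_0(y)<C_1k$ is at most $C\exp(2C_1k\ell-j/C)$. This is $o(1)$ if $C_2$ is large. Hence $ET_0(y)\ge2C_1k/3$.

The left side of (13) is therefore at least $C_1k/3\ge k$. This proves the proposition when $\alpha$ is not critical.

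*Step 4: critical $\alpha$.* Take the minus sign in (12), and let $v(t)=e^{-\delta t^2}$. We have
$$|ct|^\alpha-(ct)^2=\int_2^\alpha|ct|^\gamma\log|ct|\,d\gamma=\mathcal O\big(\ell^{-4}c^{\min(\alpha,2)}\log(e/c)\big).$$
Here $|t|^\gamma$ and $|t|^\gamma\log|t|$ are $\mathcal O(1)$ for $1\le\gamma\le3$, because their products with a Gaussian are bounded in the Sobolev space $H^1$. Arguing as in Step 2 and using (7), we get $d(\phi_-,\phi_-v)\lesssim\Delta+\delta\ell^{-3}k$. With $L=C_2\ell$ and $R=\lceil L/\delta\rceil$, (8) gives
$$d(\phi_-,\phi_-v^R)\lesssim L\Delta/\delta+L\ell^{-3}k.\tag{14}$$

This time take
$$T_0(y)=\min_S\{|S|+\operatorname{dist}^2(y,V_S)/(16\ell)\}.$$
It is bounded by $m$ and satisfies (6). Let $Z_0$ be $Z_{\phi_-}$ with the terms $c_i|\xi_i|>1$ removed. By (6), the removal changes the expectations below by $O(k)$. By symmetry and Lemma 7.2, $E|Z_0|^2\lesssim\ell k$. Taking $S=\emptyset$ gives
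$$ET_0(Z_{\phi_-}+G)\le m/(16\ell)+Ck.$$

The vector $G'=G+Z_{v^R}$ is Gaussian with covariance $(1+2R\delta\lambda^{-2})I_m\preceq2I_m$. If $\Pi_S$ is the projection on $V_S$, then
$$\operatorname{dist}^2(Z_0+G',V_S)\ge|Z_0+G'|^2-2|Z_0|^2-2|\Pi_SG'|^2.$$
Moreover,
$$\sum_SE\exp(|\Pi_SG'|^2/8-\ell|S|)\le(1+\sqrt2/n)^n.$$
By Jensen's inequality, $E\max_S(2|\Pi_SG'|^2-16\ell|S|)\le C$. It follows that
$$ET_0(Z_{\phi_-}+G')\ge\frac{m+2Lm\lambda^{-2}}{16\ell}-Ck.$$
Since $m\lambda^{-2}\asymp k$, the left side of (14) is at least $k$ when $C_2$ is large. The last term in (14) is $o(k)$, so $\delta\lesssim\ell\Delta/k$. □

### Proof of Theorem 2.1

Let $F_0\in\mathcal N$ correspond to $F$ as in Lemma 7.6. Every pair containing $F_0$ uses an index $a\le\alpha_0\le\alpha$. Lemmas 7.2, 7.3 and 7.6 give $d_a(\phi,\phi_0)\lesssim\sqrt{k_a}$.

Apply Lemma 7.4 at the index $a$ with $\omega=\log(n|\mathcal N|)\lesssim\ell^2$. By Markov's inequality and a union bound, $F_0$ is accepted with probability at least $1-1/n$, provided $C_*$ is large.

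On this event, let $F_1$ be an accepted law with index $\hat\alpha\ne\alpha_0$, and put $a=\min(\alpha_0,\hat\alpha)$. If $k_a\ge1$, both laws pass the check attached to their pair, so $d_a(\phi_0,\phi_1)\lesssim\ell^2\sqrt{k_a}$. By Proposition 3.1,
$$|\hat\alpha-\alpha_0|\lesssim\ell^{\bar\alpha+8}k_a^{-1/2}\le\ell^{\bar\alpha+8+C_0/2}r_a.$$
If $k_a<1$, the same bound holds because $I$ is bounded. Finally, $r_a\le r_{\min(\alpha,\hat\alpha)}$ and $|\alpha-\alpha_0|\le1/n\le r_{\min(\alpha,\hat\alpha)}$. □

### Proof of Theorem 2.2

Constants here do not depend on $D$, and in part (c) they may depend on $\alpha$. Zero columns are discarded, and we normalize so that $AA^T=I_m$. Then $|a_i|^2=h_i$.

*(a) The term $n^{-\beta/(\alpha+2\beta)}$.* This is the bound of [9]. Let $F_0$ have tail $x^{-\alpha}$ on $x\ge1$, and put $x_0=\epsilon^{-1/\beta}$. Let $F_1$ have the same tail up to $x_0$, and tail $x_0^\epsilon x^{-\alpha-\epsilon}$ beyond it.

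Note that $x_0^\epsilon\asymp1$. On $[1,x_0]$, the density of $F_1$ differs from its Pareto approximation by
$$\lesssim\epsilon\{1+\log(x_0/x)\}x^{-1-\alpha}\lesssim x^{-1-\alpha-\epsilon-\beta}.$$
So both laws are in $\mathcal F$ for large $D$. The Kullback–Leibler divergence between the full samples is $\lesssim n\epsilon^2x_0^{-\alpha}$, which is small when $\epsilon\le\epsilon_0n^{-\beta/(\alpha+2\beta)}$.

For the other term we take $X_i=\sqrt{W_i}\,\zeta_i$, with $\zeta_i$ standard normal. The variable $W_i\ge1$ has a bounded density, proportional to $w^{-1-\alpha_j/2}$ on $w\ge2$, where $\alpha_0=\alpha$ and $\alpha_1=\alpha+\epsilon$. For $|x|\ge1$, the density of $X_i$ is a constant times $|x|^{-1-\alpha_j}$, plus $O(e^{-x^2/8})$. These laws are in $\mathcal F$ for large $D$. Given $W$, the vector $Y$ is $N(0,\Sigma_W)$, where $\Sigma_W=\sum_iW_ia_ia_i^T\succeq I_m$.

*(b) The case $\alpha\le2$.* Take $W_i=U_i^{-2/\alpha_j}$, with the same uniform variables $U_i$ under both laws. With probability at least $0.9$, all $U_i\ge1/(10n)$. The two covariance matrices are then within factors $e^{\pm C\epsilon\ell}$ of each other. Their Gaussian laws have divergence $\lesssim m\epsilon^2\ell^2$. This suffices, since $K_\alpha=m$.

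*(c) The case $\alpha>2$.* Now $q=\alpha/2>1$ is not an integer. Let the densities $f_0,f_1$ of $W_i$ each put mass $1/2$ on $[2,\infty)$. On $[1,2]$, let $f_0=1/2$, and let $f_1$ be $1/2$ plus a polynomial of fixed degree. Choose the polynomial so that the moments of $f_0,f_1$ of integer order below $q$ agree. Its coefficients are $O(\epsilon)$, so
$$|f_1-f_0|\lesssim\epsilon(1+\log w)f_0.\tag{15}$$
Put
$$\eta_i=\epsilon h_i^q\log(e/h_i),\qquad\tilde K=\sum_ih_i^q\log^2(e/h_i)\lesssim1+\ell^2K_\alpha.$$

Let $t_i=1/(8h_i)$ if $h_i\le1/16$, and $t_i=0$ otherwise. Reveal the variables $W_i1\{W_i>t_i\}$ in addition to $Y$. By (15), their $\chi^2$ divergences sum to $\lesssim\epsilon^2\tilde K$. It is enough to show that, given these variables, the laws of $Y$ are within total variation distance $\lesssim\epsilon\sqrt{\tilde K}$.

An unrevealed $W_i$ has conditional law $P_i^0$ or $P_i^1$ on $[1,t_i]$. For the difference $\Delta_i=P_i^1-P_i^0$, uniformly in integers $l\ge0$,
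$$\Big|\int w^l\Delta_i(dw)\Big|\lesssim\eta_it_i^l.\tag{16}$$
For $l>q$, integrate (15) over $[1,t_i]$. For $l<q$, use the matched moments and integrate over $(t_i,\infty)$. The two normalizing constants are at least $1/2$ and differ by $\lesssim\eta_i$, which completes the proof of (16).

Interpolate between the two models by the product laws $\bigotimes_i(P_i^0+s\Delta_i)$, $0\le s\le1$. The derivative in $s$ of the law of $Y$ is an average over $W$ of the signed measures
$$\sum_i\int N\big(0,\Sigma_W+(w-W_i)a_ia_i^T\big)\,\Delta_i(dw),$$
where $i$ runs over the unrevealed indices. The total variation of such a measure is bounded by the $L^2$ norm of its density relative to $N(0,\Sigma_W)$. By a Gaussian integral, the square of this norm is
$$\sum_{i,j}\iint\{1-(w-W_i)(w'-W_j)g_{ij}^2\}^{-1/2}\Delta_i(dw)\Delta_j(dw'),\qquad g_{ij}=a_i^T\Sigma_W^{-1}a_j.$$

Expand the integrand in a power series, whose coefficients are at most 1. The constant term integrates to zero. By (16) and $W_i\le t_i$, the $l$th term is $\lesssim\eta_i\eta_j(4t_it_jg_{ij}^2)^l$. Here
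$$4t_it_jg_{ij}^2=\frac{g_{ij}^2}{16h_ih_j}\le\frac1{16}.$$
Also $\eta_j/h_j\lesssim\epsilon$ and $\sum_jg_{ij}^2\le a_i^T\Sigma_W^{-2}a_i\le h_i$. The whole sum is therefore
$$\lesssim\sum_{i,j}\frac{\eta_i\eta_j}{h_ih_j}g_{ij}^2\lesssim\epsilon\sum_i\eta_i\le\epsilon^2\tilde K.$$
Integrating over $s$ and taking $\epsilon_0$ small completes the proof. □

### Proof of Theorem 2.3

For large $n$ no index in $I$ is critical. Replace (5) by $k=m\ell^{-C_0}$. Lemmas 7.2–7.4 remain valid, except for the bound on $\sum_ic_i^{\alpha+\beta}$, which is not needed.

In Step 1 take $\mathcal D=\mathcal D_{\alpha'}$. Then $\phi_+=\phi_-v_+$ exactly, with $v_+(t)=e^{-\delta|t|^\alpha}$ and $\delta\asymp\alpha'-\alpha$. This CF has the compound Poisson CF with jump measure $\delta_1\nu_1$ as a factor. So (13) and Step 3 hold with $v_-=1$.

Take for $\mathcal N$ a grid of mesh $1/n$ in $(\alpha,\tau)$, and round $\alpha$ downwards. By the Lévy–Khintchine formula, the derivatives of $\phi(ct)$ in $(\alpha,\tau)$ are $\mathcal O(1)$. Lemma 7.6 therefore holds with right side $1/n$, and the proof of Theorem 2.1 gives the upper bound.

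For the lower bound write $X_i=\sqrt{2W_i}\,\zeta_i$ and use Kanter's representation [12],
$$W=\frac{\sin bU}{(\sin U)^{1/b}}\Big(\frac{\sin((1-b)U)}{\mathcal E}\Big)^{(1-b)/b},\qquad b=\alpha/2.$$
Here $U$ is uniform on $(0,\pi)$ and $\mathcal E$ is an independent standard exponential variable. We have $|\partial_b\log W|\lesssim1+|\log\sin U|+|\log\mathcal E|$. With probability at least $0.9$ this is $\lesssim\ell$ for all $n$ copies, and part (b) above applies. □

### Proofs of Corollaries 4.1 and 5.1

If $K_\alpha\ge1$, increasing $\alpha$ by $1/\ell$ changes $r_\alpha$ by a bounded factor. To see this, discard the terms in (3) whose base is below $n^{-2}$. If $K_\alpha<1$, the upper bounds are trivial. Corollary 4.1(i) thus follows from Theorems 2.1 and 2.2 and $N_\alpha\ge K_\alpha$. For (ii), Jensen's inequality and the bound on $h_*$ give $K_\alpha\asymp n(m/n)^q$ and $N_\alpha\asymp n$.

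For Corollary 5.1, work on the event of Theorem 2.1. There $|\hat\alpha-\alpha|\le\epsilon_n$ whenever $\min(\alpha,\hat\alpha)\le2$, which rules out both kinds of error. Optimality follows from Theorem 2.2 applied to the indices $2-\epsilon$ and $2$. □
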